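# Distribution-free error bars for Venn–Abers predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

An inductive Venn–Abers predictor outputs two probabilities $p_0<p_1$ for a binary label. This paper determines what their difference says about the error of the prediction. The error is measured on the arcsine scale, from the best increasing calibration of the score under the true distribution. We assume only that the observations are i.i.d.; the probability of the label need not be monotone in the score.

We show that $\sqrt{p_1-p_0}$ is a standard error: for a random test object, the squared error exceeds $\tau(p_1-p_0)$ with probability $O(1/\tau)$, and this order is sharp. Giving the test observation a data-driven weight produces confidence intervals that are valid at every score and for every calibration set size $k$. For every distribution and every significance level in $[6e^{-k},1/6]$, their expected length at a random test object is within a universal factor of the shortest possible. The constants are not optimized.

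## 1 Introduction

Inductive Venn–Abers predictors (IVAPs) were introduced by Vovk, Petej, and Fedorova [15] as a fast version of the predictors of [14]. An IVAP adds the test object to a calibration set of size $k$, once with each label, fits isotonic regression twice, and reports the two fitted values $p_0<p_1$. The value corresponding to the true label is perfectly calibrated. This guarantee is an average over calibration sets, and it does not say how far the reported numbers are from those that unlimited data would give. The conclusion of [15] suggests that the *width* $W:=p_1-p_0$ indicates how reliable the prediction is, and asks how this can be used.

The conditional probability of the label given the score is out of reach, since for continuous scores distribution-free confidence intervals for it cannot shrink [2, 8]. Our target is instead $f(s)$, where $s$ is the test score and $f$ is the isotonic regression of the label on the score under the true distribution. The function $f$ does not depend on the calibration set and is perfectly calibrated. It equals the conditional probability whenever the latter is increasing.

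We measure errors and lengths on the scale $\arcsin\sqrt p$. For i.i.d. observations with binary labels and real scores we prove the following.

- **Validity of the width.** For a random test object, all of $[p_0,p_1]$ is within $\sqrt{CW/\epsilon}$ of the target with probability at least $1-\epsilon$, where $C$ is universal (Theorem 1). The dependence on $\epsilon$ is sharp (Proposition 1).
- **Object-conditional validity.** If coverage is required at each score, no function of $(p_0,p_1)$ gives intervals that always shrink (Proposition 2). A weighted version of the IVAP achieves this coverage, with explicit constants and no tuning parameter (Theorem 3).
- **Efficiency for every distribution.** For $6e^{-k}\le\epsilon\le1/6$, the weighted predictor has, up to a universal factor, the smallest expected length at a random test object among all object-conditionally valid interval predictors (Theorem 4). This holds for each distribution separately. At a fixed level the optimal length has the same order as $\mathbb E\sqrt W$ (Theorem 2), and it is always $O(k^{-1/3})$.

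Known locally optimal intervals for monotone regression [4] rely on the fact that an average of the labels on one side of $s$ has a bias of known sign. Without monotonicity this fails, and controlling all windows at once costs a factor that grows with $k$. We work instead with a single increasing random curve, which encodes the Venn–Abers predictions for all weights. The probability that it passes beyond a given point is exponentially small in the area of any rectangle between that point and the population curve. Three such rectangles suffice for each end of the interval.

Section 2 contains the definitions and deviation bounds. Section 3 is about IVAPs and Section 4 about their weighted version. Section 5 compares the results with earlier methods.

## 2 IVAPs and their target

We condition on the proper training set, so that the scoring function is fixed. The calibration pairs $(S_1,Y_1),\dots,(S_k,Y_k)$ and the test pair $(S,Y)$ are i.i.d. from an arbitrary distribution $P$ on $\mathbb R\times\{0,1\}$. When the test score is fixed we denote it by $s$, and probabilities then refer to the calibration set.

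The letters $c$ and $C$ stand for positive universal constants, which may change from line to line. "Increasing" is understood in the wide sense. The letters $U$ and $L$ always denote upper and lower subsets of $\mathbb R$. We write $N(A)$ for the number of calibration scores in $A$ and put $\mu(A):=\mathbb EN(A)$.

Add the observation $(s,y)$ with weight $w>0$ to the calibration set. By the min-max formula [3, Chapter 1], the value of isotonic regression at $s$ is
$$
p_y(w):=\min_{L\ni s}\max_{U\ni s}\frac{wy+\sum_{S_i\in U\cap L}Y_i}{w+N(U\cap L)}.
$$
The IVAP outputs $p_y:=p_y(1)$ for $y=0,1$.

The *target* is an increasing function $f:\mathbb R\to[0,1]$ minimizing $\mathbb E(Y-f(S))^2$. It is unique up to a null set, and we fix any increasing version. By the standard characterization [3, Chapter 7], an increasing $f$ is a minimizer if and only if
$$
\mathbb E(Y\mid f(S))=f(S),\qquad \mathbb E\bigl[(Y-f(S))\mathbf 1_U(S)\bigr]\le0\quad\text{for all }U. \tag{1}
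$$
For each $U$ there is a $v$ with $\{f>v\}\subseteq U\subseteq\{f\ge v\}$. By the first condition in (1), inserting a factor $g(f(S))$ into the last expectation therefore multiplies it by $g(v)$. So, for $g\ge0$ such that the expectations exist,
$$
\mathbb E\bigl[(Y-f(S))g(f(S))\mathbf 1_U(S)\bigr]\le0\le\mathbb E\bigl[(Y-f(S))g(f(S))\mathbf 1_L(S)\bigr]. \tag{2}
$$

The *angle* of a probability $p$ is $\arcsin\sqrt p\in[0,\pi/2]$. The distance between two angles is at least the distance between the probabilities, and it is equivalent to the Hellinger distance. Let $\phi(s)$ be the angle of $f(s)$ and $a_y$ the angle of $p_y$. The *error* of the IVAP is
$$
D:=\max\bigl(|a_0-\phi(s)|,\,|a_1-\phi(s)|\bigr).
$$
It bounds the error of every prediction in $[p_0,p_1]$, including the merged prediction $p_1/(1-p_0+p_1)$ of [15].

### The benchmark

Let $\nu(J):=k\,\mathbb P(\phi(S)\in J)$. For $0<\gamma\le k$ and $a\in[0,\pi/2]$ define
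$$
r_\gamma(a):=\min\bigl\{r>0: r^2\,\nu([a-r,a+r])\ge\gamma\bigr\},\qquad R_\gamma:=\mathbb E\,r_\gamma(\phi(S)).
$$
Roughly, $r_\gamma(a)$ is the smallest radius within which there are enough observations to estimate an angle to that accuracy. The function $r_\gamma$ is 1-Lipschitz and takes values in $[\sqrt{\gamma/k},\pi/2]$. For $\gamma\le\gamma'$ we have
$$
R_\gamma\le R_{\gamma'}\le\sqrt{\gamma'/\gamma}\,R_\gamma. \tag{3}
$$

On any interval $J$ we have $r_\gamma\le|J|+\sqrt{\gamma/\nu(J)}$. Splitting $[0,\pi/2]$ into $\lceil(k/\gamma)^{1/3}\rceil$ equal parts gives
$$
R_\gamma\le3(\gamma/k)^{1/3}
$$
for every $P$. Similarly, $R_\gamma\le\sqrt{m\gamma/k}$ if $f$ takes $m$ values.

**Lemma 1.** *For $0<\gamma\le k$ there is a finite partition $\mathcal P_\gamma$ of $[0,\pi/2]$ into dyadic subintervals such that $9|J|\le r_\gamma\le20|J|$ on each $J\in\mathcal P_\gamma$, and*
$$
\sum_{J\in\mathcal P_\gamma}\frac{\gamma}{|J|}\le CkR_\gamma,\qquad\sum_{J\in\mathcal P_\gamma}\frac{\gamma}{|J|^2}\le Ck. \tag{4}
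$$
*In particular, $\nu(J)\le\gamma/|J|^2$ for $J\in\mathcal P_\gamma$.*

*Proof.* We use a Whitney decomposition. Let $\mathcal P_\gamma$ consist of the maximal dyadic intervals $J$ on which $r_\gamma\ge9|J|$. The parent of such an interval contains a point where $r_\gamma<18|J|$, so $r_\gamma\le20|J|$ on $J$.

Let $B_J$ be the set of angles within $20|J|$ of $J$. Then $\nu(B_J)\ge\gamma/(400|J|^2)$, and $r_\gamma\le40|J|$ on $B_J$. Call $J$ *bad* if $B_J$ meets some $J'\in\mathcal P_\gamma$ with $|J'|\le2^{-8}|J|$, and *good* otherwise. A given $J'$ meets $B_J$ for at most 43 intervals $J$ of each greater length. Hence, for $q\in\{1,2\}$,
$$
\sum_{J\text{ bad}}|J|^{-q}\le43\sum_{J'}\sum_{n\ge8}(2^n|J'|)^{-q}\le\frac12\sum_{J'}|J'|^{-q}.
$$

It thus suffices to sum over the good intervals. For a good $J$ we have $c|J|\le r_\gamma\le40|J|$ on $B_J$. So each angle belongs to at most $C$ of these sets $B_J$, and
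$$
\sum_{J\text{ good}}\gamma|J|^{-q}\le400\sum_{J\text{ good}}|J|^{2-q}\nu(B_J)\le C\int r_\gamma^{2-q}\,d\nu.
$$
The last integral is $kR_\gamma$ for $q=1$ and $k$ for $q=2$. ∎

### The Venn–Abers curve

Fix $s$ and put
$$
G(\lambda):=\max_{L\ni s}\min_{U\ni s}\sum_{S_i\in U\cap L}(\lambda-Y_i).
$$
Here $\mathbf 1_{U\cap L}=\mathbf 1_U+\mathbf 1_L-1$, so the two optimizations are separate and can be interchanged. The function $G$ is continuous and increasing, and $p_y(w)$ is the unique solution of
$$
G(\lambda)=w(y-\lambda). \tag{5}
$$

For $a\in(0,\pi/2)$ let $\sigma_a:=\sin a\cos a$ and $z_a(y):=(\sin^2a-y)/\sigma_a$. Then $z_a(0)=\tan a$ and $z_a(1)=-\cot a$, and
$$
z_b(y)-z_a(y)\ge b-a\qquad(a\le b,\ y\in[0,1]). \tag{6}
$$
Put $Z_a(A):=\sum_{S_i\in A}z_a(Y_i)$ and $\bar Z_a(A):=\mathbb EZ_a(A)$. The *Venn–Abers curve* and its population version are
$$
H(a):=\frac{G(\sin^2a)}{\sigma_a}=\min_{U\ni s}\max_{L\ni s}Z_a(U\cap L),\qquad
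\bar H(a):=\inf_{U\ni s}\sup_{L\ni s}\bar Z_a(U\cap L).
$$
Both are continuous and increasing, and both lie between $-k\cot a$ and $k\tan a$. We extend $\bar H$ to $0$ and $\pi/2$ by taking limits, which may be infinite.

The substitution $(s,y,a)\mapsto(-s,1-y,\pi/2-a)$ changes the sign of both curves. This is what we mean by "symmetry" below.

Let $T$ be $\{\phi\ge t\}$ or $\{\phi>t\}$, and let $b\in(0,\pi/2)$ satisfy $b\le t$. On $T$ we have $z_b(f)\le b-\phi$ by (6). Together with (2) this gives, for every $L$,
$$
\bar Z_b(T\cap L)\le-\int_{T\cap L}(\phi-b)\,d\mu. \tag{7}
$$
In particular, $\bar H(\phi(s))\le0$.

**Lemma 2.** *Let $\mathcal A$ be a family of sets $U\cap L$ in which one of $U,L$ is fixed. Let $\xi:\{0,1\}\to\mathbb R$ satisfy $k\,\mathbb E[(e^{\xi(Y)}-1)\mathbf 1_A(S)]\le g$ for all $A\in\mathcal A$. Then, for all $h\in\mathbb R$,*
$$
\mathbb P\Bigl(\exists A\in\mathcal A:\sum_{S_i\in A}\xi(Y_i)\ge h\Bigr)\le e^{g-h}.
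$$

*Proof.* A family of half-lines has a countable subfamily with the same traces on all finite sets. (Treat open and closed half-lines separately, and keep a countable dense set of end-points together with the end-points that are isolated on one side.) So it suffices to consider finitely many sets $A_1\subseteq\dots\subseteq A_n$.

Define $M_j(S,Y):=e^{\xi(Y)}$ if $S\in A_j$, and otherwise
$$
M_j(S,Y):=\frac{e^{g/k}-\mathbb E[e^{\xi(Y)}\mathbf 1_{A_j}(S)]}{\mathbb P(S\notin A_j)}.
$$
The second case is ignored when it has probability zero. Since $e^{g/k}\ge1+g/k$, the fraction is at least 1. We also have $\mathbb EM_j\le e^{g/k}$.

It follows that $M_j$ is a supermartingale for the filtration that reveals $(S,Y)$ as soon as $S\in A_j$. Indeed, $M_{j+1}=M_j$ when $S\in A_j$, and the conditional mean of $M_{j+1}$ given $S\notin A_j$ is at most the displayed fraction.

By independence, $\prod_iM_j(S_i,Y_i)$ is a nonnegative supermartingale with mean at most $e^g$. It dominates $\exp\sum_{S_i\in A_j}\xi(Y_i)$, so Ville's inequality [13] completes the proof. ∎

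The next lemma is the rectangle bound mentioned in the introduction.

**Lemma 3.** *Let $0<a<b<\pi/2$ and $h\in\mathbb R$. If $\mathcal A$ is as in Lemma 2 and $\bar Z_b(A)\le g$ for all $A\in\mathcal A$, then*
$$
\mathbb P\bigl(\exists A\in\mathcal A:Z_a(A)\ge h\bigr)\le e^{-(b-a)(h-g)}. \tag{8}
$$
*Consequently,*
$$
\mathbb P(H(a)\ge h)\le e^{-(b-a)(h-\bar H(b))},\qquad
\mathbb P(H(b)\le h)\le e^{-(b-a)(\bar H(a)-h)}. \tag{9}
$$
*The first bound in (9) also holds for $b=\pi/2$, and the second for $a=0$.*

*Proof.* Put $t:=b-a$. For $y\in\{0,1\}$, the numbers $z_a(y)$ and $z_b(y)$ have the same sign, and $1/z_a(y)-1/z_b(y)\ge t$. Also $v:=tz_b(y)>-1$, because $t<\tan b$. Hence
$$
tz_a(y)\le\frac{v}{1+v}\le\ln(1+v),
$$
that is, $e^{tz_a(y)}-1\le tz_b(y)$. Lemma 2 with $\xi=tz_a$ now gives (8).

For any $g>\bar H(b)$ there is a $U\ni s$ such that $\bar Z_b(U\cap L)\le g$ for all $L\ni s$. Since $H(a)\le\max_{L\ni s}Z_a(U\cap L)$, the first bound in (9) follows. The second follows by symmetry, and the end-point cases by taking limits. ∎

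Let $J$ be an interval of angles with end-points $j_0\le j_1$. For $\phi(s)\in J$ put
$$
\ell=\ell(s):=\min\bigl(\mu\{t\le s:\phi(t)\in J\},\ \mu\{t\ge s:\phi(t)\in J\}\bigr).
$$
Each of the two terms is at most $u$ on a set of $\mu$-measure at most $u$. Therefore, for decreasing $g\ge0$,
$$
\int_{\{\phi\in J\}}g(\ell)\,d\mu\le2\int_0^{\nu(J)}g(u)\,du. \tag{10}
$$

**Lemma 4.** *Let $\phi(s)\in J$ and $d>0$. With probability at least $1-2e^{-d^2\ell/2}$ all of the following hold:*

- *$H(a)<-d\ell/2$ for $a\le j_0-2d$;*
- *$H(a)>d\ell/2$ for $a\ge j_1+2d$;*
- *$D\le|J|+2d$.*

*Proof.* We may assume $d^2\ell\ge1$, since the bound is vacuous otherwise. If $j_0-2d>0$, then (7) with $T=\{\phi\ge j_0\}$ gives $\bar H(j_0-d)\le-d\ell$. By (9), the first claim fails with probability at most $e^{-d^2\ell/2}$. The second claim is symmetric.

If $a:=j_1+2d<\pi/2$, the second claim gives $H(a)>1/(2d)\ge\cot a$, and so $a_1\le a$ by (5). Thus $a_1\le j_1+2d$ in all cases, and symmetrically $a_0\ge j_0-2d$. ∎

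Taking $d=|J|$ and using (10), we obtain
$$
k\,\mathbb P\bigl(\phi(S)\in J,\ D>3|J|\bigr)\le8/|J|^2. \tag{11}
$$

## 3 The width of an IVAP as a standard error

In the following three statements the test score is random. The first is Chebyshev's inequality with the observed width in place of the variance.

**Theorem 1.** *For all $P$, $k$, and $\tau>0$,*
$$
\mathbb P(D^2>\tau W)\le C/\tau.
$$

**Proposition 1.** *For every $\tau\ge1$ and all sufficiently large $k$ there is a $P$ such that $\mathbb P(D^2>\tau W)\ge1/(600\tau)$.*

The next theorem gives the size of this standard error for every distribution.

**Theorem 2.** *For all $P$ and $k$,*
$$
cR_1\le\mathbb E\sqrt W\le CR_1.
$$

The rest of the section is devoted to the proofs. We first show that the width is rarely too small.

**Lemma 5.** *We always have $W\ge1/(k+1)$. Moreover, let $1\le\gamma\le k$, $\phi(s)\in J\in\mathcal P_\gamma$, and $d:=3|J|$. Then*
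$$
\mathbb P\bigl(D\le d,\ W<d^2/(4\gamma)\bigr)\le9/\gamma.
$$

*Proof.* Let $L_1$ be an optimal lower set in $G(p_1)$, let $U_0$ be an optimal upper set in $G(p_0)$, and put $A:=U_0\cap L_1$. By (5),
$$
1-W=G(p_1)-G(p_0)\le\sum_{S_i\in A}(p_1-Y_i)-\sum_{S_i\in A}(p_0-Y_i)=WN(A).
$$
So $1/W\le1+N(A)$, which proves the first claim.

Put $b:=\phi(s)$ and note that $d<1$. We split $A$ into three parts according to the value of $\phi$.

The number of calibration scores with $|\phi-b|\le2d$ is binomial. Its mean is below $\gamma/(4d^2)$, because $2d<r_\gamma(b)$. By Chebyshev's inequality it reaches $\gamma/d^2$ with probability at most $1/\gamma$.

Now let $T:=\{\phi>b+2d\}$, and suppose it is nonempty. The lower set $L_1\setminus T$ contains $s$, so the optimality of $L_1$ gives $\sum_{S_i\in T\cap L_1}(p_1-Y_i)\ge0$. If $D\le d$, it follows that $Z_{b+d}(T\cap L_1)\ge0$. If in addition $N(T\cap L_1)\ge\gamma/d^2$, then (6) gives
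$$
Z_{b+3d/2}(T\cap L_1)\ge\gamma/(2d).
$$
But $\bar Z_{b+2d}(T\cap L)\le0$ for all $L$, by (7). So (8) bounds the probability of this event by $e^{-\gamma/4}\le4/\gamma$. The set $\{\phi<b-2d\}$ is treated symmetrically.

Outside an event of probability at most $9/\gamma$, the inequality $D\le d$ therefore implies $1/W\le1+3\gamma/d^2\le4\gamma/d^2$. ∎

*Proof of Theorem 1.* Put $\gamma:=\tau/5$. The case $\gamma<1$ is trivial. If $\gamma>k$ the probability is zero, since $D^2/W\le(\pi/2)^2(k+1)<5k$.

Otherwise let $J$ be the element of $\mathcal P_\gamma$ containing $\phi(S)$, and let $d:=3|J|$. By (11) and (4), $\mathbb P(D>d)\le C/\gamma$. By Lemma 5, outside a further event of probability at most $9/\gamma$ we have $D^2\le d^2\le4\gamma W\le\tau W$. ∎

*Proof of Proposition 1.* Consider the distributions with $S\in\{0,1\}$ and
$$
\mathbb P(S=1)=q,\qquad\mathbb P(Y=1\mid S=0)=\tfrac12,\qquad\mathbb P(Y=1\mid S=1)=\tfrac12+\delta, \tag{12}
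$$
where $\delta>0$. Say that the test score 1 is *pooled* if the frequency of ones at score 1, counting a test observation labelled 1, is below their frequency at score 0. In this case
$$
p_y=\frac{y+\sum_iY_i}{k+1},\qquad y=0,1. \tag{13}
$$

Take $q:=1/(4\tau)$ and $\delta:=(kq)^{-1/2}$, and let $k\to\infty$. The two frequencies are asymptotically independent and normal. The one at score 1 is below $1/2$ with limiting probability greater than $1/50$. The one at score 0 lies in $[1/2,1/2+\delta/2]$ with limiting probability greater than $1/3$.

When both events occur and $S=1$, we have $W=1/(k+1)$ and $D^2\ge\delta^2/4=\tau/k>\tau W$. For large $k$ this has probability at least $q/150$. ∎

To show that the width is not too large, we bound the probability that the prediction straddles a given value. The proof starts from the exchangeability argument behind the validity of IVAPs [15, Proposition 1].

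**Lemma 6.** *If $r_1(a)\le\min(a,\pi/2-a)$, then for a random test score*
$$
\mathbb P(a_0\le a<a_1)\le\frac{C}{k\,\sigma_a\,r_1(a)}.
$$

*Proof.* Write $r:=r_1(a)$, $\sigma:=\sigma_a$, and $\lambda:=\sin^2a$. The assumption implies $\sigma\ge r/2$. Put $\mu_y(A):=k\,\mathbb P(S\in A,Y=y)$ and
$$
F(U):=\sum_{S_i\in U}(\lambda-Y_i),\qquad\bar F(U):=\lambda\mu_0(U)-(1-\lambda)\mu_1(U),\qquad F_*:=\min_UF(U).
$$
Then
$$
G(\lambda)=\min_{U\ni s}F(U)-\min_{U\not\ni s}F(U). \tag{14}
$$

Let $V_y$ be the set of test scores for which $p_y>\lambda$. We have to bound $\mathbb E\mu(V_1\setminus V_0)$. By (5) and (14), $V_1$ is the union of the sets $U$ with $F(U)<F_*+1-\lambda$, and $V_0$ is the intersection of those with $F(U)\le F_*+\lambda$. Upper sets are nested and the sample is finite, so $F(V_y)\le F_*+1$.

Let $\hat f$ be isotonic regression fitted to all $k+1$ observations, so that $\hat f(S)=p_Y$. By exchangeability,
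$$
\mathbb E\bigl[\lambda\mu_0(V_0)-(1-\lambda)\mu_1(V_1)\bigr]
=k\,\mathbb E\bigl[(\lambda-Y)\mathbf 1_{\{\hat f(S)>\lambda\}}\bigr]
=\mathbb E\sum_{i=1}^k(\lambda-Y_i)\mathbf 1_{\{\hat f(S_i)>\lambda\}}\ge\mathbb EF_*.
$$
This can be rearranged in two ways:
$$
(1-\lambda)\,\mathbb E\mu_1(V_1\setminus V_0)\le\mathbb E[\bar F(V_0)-F_*],\qquad
\lambda\,\mathbb E\mu_0(V_1\setminus V_0)\le\mathbb E[\bar F(V_1)-F_*].
$$
Since $1/\lambda+1/(1-\lambda)=\sigma^{-2}$, it suffices to prove
$$
\mathbb E[\bar F(V_y)-F_*]\le C\sigma/r. \tag{15}
$$

Let $U^*:=\{\phi>a\}$ and define
$$
X(U):=\frac{F(U)-F(U^*)}{\sigma},\qquad\bar X(U):=\frac{\bar F(U)-\bar F(U^*)}{\sigma},\qquad\Xi:=\sup_U\bigl(\bar X(U)/2-X(U)\bigr).
$$
With $A:=U\,\triangle\,U^*$, inequality (7) and its mirror image give $\bar X(U)\ge\int_A|\phi-a|\,d\mu\ge0$. Hence $-\min X\le\Xi$. Also $X(V_y)\le1/\sigma$, so $\bar X(V_y)\le2/\sigma+2\Xi$. The left side of (15) is thus at most $2+3\sigma\,\mathbb E\Xi$, and it remains to show that $\mathbb E\Xi\le C/r$.

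Consider the sets $U\subseteq U^*$, for which $X(U)=-Z_a(A)$. The other sets are treated symmetrically. We have
$$
\mu(A)\le\nu([a-r/2,a+r/2])+2\bar X(U)/r\le4/r^2+2\bar X(U)/r.
$$
On $\{0,1\}$ we have $z_a^2=1+(\tan a-\cot a)z_a$, and both $|z_a|$ and $|\tan a-\cot a|$ are at most $1/\sigma\le2/r$. Therefore
$$
k\,\mathbb E[z_a(Y)^2\mathbf 1_A(S)]\le4/r^2+4\bar X(U)/r.
$$
Put $t:=r/16$. Since $e^v\le1+v+v^2$ for $|v|\le1$,
$$
k\,\mathbb E\bigl[(e^{tz_a(Y)}-1)\mathbf 1_A(S)\bigr]\le\tfrac1{64}-\tfrac34\,t\bar X(U).
$$

For $j=0,1,\dots$ apply Lemma 2 to the sets with $j\le t\bar X(U)<j+1$. The probability that one of them has $t(\bar X(U)/2-X(U))>u$ is at most
$$
\exp\Bigl(\frac1{64}-\frac{3j}4-u+\frac{j+1}2\Bigr)\le e^{1-u-j/4}.
$$
Summing over $j$ gives $\mathbb P(t\Xi>u)\le Ce^{-u}$, and so $\mathbb E\Xi\le C/r$. ∎

*Proof of Theorem 2.* We start with the upper bound. For $\phi(s)\in J\in\mathcal P_1$, integrating the bound in Lemma 4 gives $\mathbb E(D\mid S=s)\le|J|+6/\sqrt\ell$. By (10) and Lemma 1,
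$$
k\,\mathbb ED\le\sum_J\bigl(|J|\nu(J)+24\sqrt{\nu(J)}\bigr)\le25\sum_J|J|^{-1}\le CkR_1.
$$

Put $\rho:=r_1(\phi(S))+D$. Then $\mathbb E\rho\le CR_1$, and $r_1\le\rho$ on $[a_0,a_1]$. Let $E$ be the set of angles to which Lemma 6 applies. In the integral $W=\int_{a_0}^{a_1}2\sigma_a\,da$, the angles outside $E$ lie within $\rho$ of $0$ or $\pi/2$, so they contribute at most $2\rho^2$. Hence
$$
\sqrt W\le\frac\rho2+\frac W{2\rho}\le\frac{3\rho}2+\int_E\frac{\sigma_a}{r_1(a)}\mathbf 1_{\{a_0\le a<a_1\}}\,da.
$$
By Lemmas 6 and 1, the expectation of the last integral is at most
$$
\frac Ck\int_0^{\pi/2}\frac{da}{r_1(a)^2}\le\frac Ck\sum_{J\in\mathcal P_1}|J|^{-1}\le CR_1.
$$

For the lower bound let $9\le\gamma\le k$. If $\phi(s)\in J\in\mathcal P_\gamma$, Lemma 5 gives
$$
\mathbb E(\sqrt W\mid S=s)\ge\frac{3|J|}{2\sqrt\gamma}\Bigl(1-\frac9\gamma-\mathbb P(D>3|J|\mid S=s)\Bigr).
$$
Averaging over $s$ and using $|J|\ge r_\gamma(\phi(s))/20$, (11), and (4), we get
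$$
\mathbb E\sqrt W\ge\frac3{2\sqrt\gamma}\Bigl(\frac{1-9/\gamma}{20}-\frac C\gamma\Bigr)R_\gamma.
$$
Take $\gamma$ to be a sufficiently large universal constant and use $R_\gamma\ge R_1$. If $k$ is smaller than this constant, the claim follows from $W\ge1/(k+1)$ and $R_1\le\pi/2$. ∎

## 4 Weighted Venn–Abers predictors (WVAPs)

An *interval predictor* is a measurable rule that maps the calibration set and a test score $s$ to an interval $\Gamma(s)\subseteq[0,1]$. Its *length* $|\Gamma(s)|$ is the length of the corresponding interval of angles. It is *object-conditionally valid* at level $\epsilon$ if, for every $P$ and for almost every $s$ under $P$,
$$
\mathbb P\bigl(f(s)\in\Gamma(s)\bigr)\ge1-\epsilon.
$$
The output of an IVAP is not enough for this purpose.

**Proposition 2.** *Let $\epsilon\le1/6$. For each $k$ let $\Gamma_k$ be an object-conditionally valid predictor that is a function of $(p_0,p_1)$ only. If $S$ is constant and $Y$ is a fair coin, then $\liminf_k\mathbb E|\Gamma_k(S)|>0$.*

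We therefore use more of the Venn–Abers curve. The *weighted Venn–Abers predictor* (WVAP) at level $\epsilon\in(0,1)$ is defined as follows, with $\gamma:=\ln(6/\epsilon)$.

- For $h>0$, let $(a_-(h),a_+(h))$ be the interval $\{a\in(0,\pi/2):|H(a)|<h\}$, and let $\Delta(h)$ be its length.
- Find the $h$ for which $h\Delta(h)=8\gamma$.
- Double this interval about its centre: output the probabilities whose angles lie in $[a_--\Delta/2,\ a_++\Delta/2]$.

The interval in the first step is nonempty because $H$ is continuous and $-k\cot a\le H(a)\le k\tan a$. Each of the finitely many sums $Z_a(U\cap L)$ is either empty or strictly increasing in $a$, so $H$ can be flat only at height 0. Hence $\Delta$ is positive, continuous, and increasing, and the second step has a unique solution.

By (5), an end-point $a_+<\pi/2$ is the angle of $p_1(w)$ for $w=h\tan a_+$. Likewise, an end-point $a_->0$ is the angle of $p_0(w)$ for $w=h\cot a_-$. So the WVAP increases the weight of the test observation until the product of the standardized weight $h$ and the resulting width reaches $8\gamma$.

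**Theorem 3.** *For all $P$, $k$, $s$, and $\epsilon\in(0,1)$, the output of the WVAP contains $f(s)$ with probability at least $1-\epsilon$.*

**Theorem 4.** *Let $6e^{-k}\le\epsilon\le1/6$ and $\gamma=\ln(6/\epsilon)$. For every $P$:*

1. *the WVAP satisfies $\mathbb E|\Gamma(S)|\le CR_\gamma$;*
2. *every interval predictor that is object-conditionally valid at level $\epsilon$ satisfies $\mathbb E|\Gamma(S)|\ge R_\gamma/150$.*

*If $\mathbb P(Y=1\mid S=s)$ is increasing in $s$, part 2 holds even for predictors that are valid only under distributions with this property.*

The competitor in part 2 may be designed for the particular $P$. The last sentence shows that dropping the monotonicity assumption costs only a constant factor. By (3) and Theorem 2, for $\epsilon=0.05$ and $k\ge5$ the smallest attainable expected length lies between $c\,\mathbb E\sqrt W$ and $C\,\mathbb E\sqrt W$ for every $P$.

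*Proof of Proposition 2.* Use (12) with $q=n/k$, where $n$ and $\delta$ are fixed and $k\to\infty$. The numbers of zeros and ones at score 1 converge in distribution to independent Poisson variables $N_0$ and $N_1$ with means $n(1/2-\delta)$ and $n(1/2+\delta)$. The lower limit of the probability of pooling is at least $\mathbb P(N_1+1<N_0)$. Choose $n$ and $\delta_0>0$ so that this exceeds $1/3$ for all $\delta\in(0,\delta_0)$.

By validity at $s=1$, the interval that $\Gamma_k$ assigns to the pair (13) contains $1/2+\delta$ with probability at least $1/3-\epsilon-o(1)$. The sum $\sum_iY_i$ is binomial with parameter $1/2+n\delta/k$, and its total variation distance from the fair binomial tends to zero.

For a constant score the IVAP always outputs (13). So, for a constant score and a fair coin, $\Gamma_k$ contains each point of $(1/2,1/2+\delta_0)$ with probability at least $1/6-o(1)$. Fatou's lemma gives $\liminf_k\mathbb E|\Gamma_k(S)|\ge\delta_0/6$. ∎

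*Proof of Theorem 3.* Put $b:=\phi(s)$. By symmetry it suffices to show that $b\le a_++\Delta/2$ with probability at least $1-3e^{-\gamma}$. We may assume $b>0$.

Let $u$ be the largest number in $(0,b/14]$ such that
$$
\bar H(b-14u)\ge-\frac{\gamma}{2u}. \tag{16}
$$
It exists because $\bar H$ is continuous and $\bar H(a)\ge-k\cot a$. If $u<b/14$, equality holds in (16). The number $u$ is not random.

Consider the three events
$$
H(b-16u)<0,\qquad H(b-12u)>-\frac\gamma u,\qquad H(b-4u)<\frac{\gamma}{4u},
$$
where the first is regarded as certain if $b-16u\le0$. By (9), each fails with probability at most $e^{-\gamma}$. For the first two we compare with $\bar H(b-14u)$, using a rectangle with sides $2u$ and $\gamma/(2u)$. For the third we compare with $\bar H(b)\le0$, using a rectangle with sides $4u$ and $\gamma/(4u)$.

Suppose all three events occur, and let $h$ be the value chosen by the WVAP. There are three cases.

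- If $h\le\gamma/(4u)$, then $\Delta=8\gamma/h\ge32u$, and the first event gives $a_+\ge b-16u$.
- If $\gamma/(4u)<h\le\gamma/u$, then $\Delta\ge8u$, and the third event gives $a_+\ge b-4u$.
- If $h>\gamma/u$, the third event gives $a_+\ge b-4u$ and the second gives $a_-\le b-12u$, so that $\Delta\ge8u$.

In each case $a_++\Delta/2\ge b$. ∎

*Proof of Theorem 4, part 1.* Let $\phi(s)\in J\in\mathcal P_\gamma$ and $d\ge2\sqrt{\gamma/\ell}$, and suppose the event of Lemma 4 occurs. If the WVAP chooses $h\le d\ell/2$, then $\Delta\le|J|+4d$. Otherwise $\Delta=8\gamma/h<16\gamma/(d\ell)\le4d$. Thus
$$
\mathbb P(\Delta>|J|+4d)\le2e^{-d^2\ell/2}
$$
for all such $d$. Integrating gives $\mathbb E(\Delta\mid S=s)\le|J|+C\sqrt{\gamma/\ell}$. By (10) and Lemma 1,
$$
k\,\mathbb E|\Gamma(S)|\le C\sum_J\bigl(|J|\nu(J)+\sqrt{\gamma\nu(J)}\bigr)\le C\sum_J\frac\gamma{|J|}\le CkR_\gamma.\qquad∎
$$

*Proof of Theorem 4, part 2.* As in [10, 4], we bound the length by integrating the probability of covering false values. Let $J\in\mathcal P_{\gamma/8}$ have end-points $j_0<j_1$. Then $|J|\le\pi/18$, and by symmetry we may assume $j_1\le\pi/4$. Fix $\beta\in(j_1,j_1+|J|)$, and put $\theta:=\sin^2\beta$ and $A:=\{j_0\le\phi<\beta\}$.

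Define a distribution $Q$ as follows.

- For scores outside $A$, it coincides with $P$.
- On $A\cap\{f>0\}$, its density with respect to $P$ is $\theta/f$ for label 1 and $(1-\theta)/(1-f)$ for label 0.
- On $A\cap\{f=0\}$, the scores are distributed as under $P$, and the label is 1 with probability $\theta$.

By (1), $Q$ is a probability distribution and $P\ll Q$.

Let $f_Q$ equal $\theta$ on $A$ and $f$ elsewhere. This is an increasing function of $f$. For every Borel set $B$,
$$
\mathbb E_Q\bigl[(Y-f_Q(S))\mathbf 1_B(S)\bigr]=\mathbb E\bigl[(Y-f(S))g(f(S))\mathbf 1_B(S)\bigr].
$$
Here $g(v):=\theta(1-\theta)/(v(1-v))$ for the positive values $v$ that $f$ takes on $A$, and $g:=1$ otherwise. By (1) and (2), $f_Q$ is the target under $Q$. If the conditional probability of label 1 is increasing under $P$, then under $Q$ it equals $f_Q$ and is again increasing.

Next we bound the Kullback–Leibler divergence. On $A$ we have
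$$
0\le\theta-f\le\sin(\beta-j_0)\sin(\beta+j_0)\le4|J|\sin\beta,
$$
and $\cos\beta\ge1/2$. Since $r_{\gamma/8}\ge9|J|$ on $J$, we also have $\mu(A)\le(\gamma/8)/(81|J|^2)$. By (1), $\mathrm{KL}(P\|Q)$ is the integral over $A$ of the divergence between the Bernoulli distributions with parameters $f$ and $\theta$. Bounding it by the $\chi^2$ divergence gives
$$
\mathrm{KL}(P^k\|Q^k)\le\int_A\frac{(\theta-f)^2}{\theta(1-\theta)}\,d\mu\le64|J|^2\mu(A)\le\frac\gamma{10}\le\frac15\ln\frac1\epsilon.
$$

For almost every $s$ with $\phi(s)\in J$, validity under $Q$ gives $Q^k(\theta\notin\Gamma(s))\le\epsilon$. By the data-processing inequality,
$$
P^k(\theta\notin\Gamma(s))\le\frac{\mathrm{KL}(P^k\|Q^k)+\ln2}{\ln(1/\epsilon)}\le\frac15+\frac{\ln2}{\ln6}<\frac35.
$$
Integrating over $\beta$ and $s$, summing over $J$, and using (3), we obtain
$$
\mathbb E|\Gamma(S)|\ge\frac25\sum_J|J|\frac{\nu(J)}k\ge\frac{R_{\gamma/8}}{50}\ge\frac{R_\gamma}{150}.\qquad∎
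$$

### Computational details of WVAPs

By (14), evaluating $G$ amounts to minimizing a linear function over two contiguous ranges of points of the cumulative sum diagram used in [15]. The convex hulls of all dyadic ranges can be built in time $O(k\log k)$. After that, each value of $H$, at any test score, takes time $O(\log^2k)$. The numbers $a_\pm(h)$ and $h$ can then be found by bisection. Rounding $h$ upwards and the end-points outwards only enlarges the output, and so preserves Theorem 3.

**Remark.** The constant 8 in the definition of the WVAP is conservative. Suppose the score is constant, both labels have positive probability, and $k$ is large. The output then extends about $2\sqrt{8\gamma}$ standard deviations to each side. For $\epsilon=0.05$ this is about 12.4, against 1.96 for the normal approximation.

## 5 Comparison with other methods

### 5.1 Methods that assume monotonicity

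The closest earlier result to Theorem 4 is that of Cai, Low, and Xia [4]. For an increasing regression function with Gaussian noise, they construct intervals whose expected length at a given point is within a constant factor of the best possible for each function. The idea of a benchmark for each distribution is taken from there. Their optimality is pointwise, whereas ours is averaged over the test score. On the other hand, Theorems 3 and 4 allow arbitrary score distributions, arbitrary non-monotone regression functions, and probabilities arbitrarily close to 0 and 1.

The closest earlier result to Theorem 1 is that of Deng, Han, and Zhang [5]. They show that the error of isotonic regression, multiplied by the square root of the size of the fitted block, is asymptotically pivotal; $1/W$ plays the role of that block size. Other tuning-free asymptotic intervals are given by Banerjee and Wellner [1] and by Mallick, Sarkar, and Kuchibhotla [9]. These results assume monotonicity and local regularity.

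For binary labels, Dimitriadis et al. [6] give finite-sample simultaneous bands under monotonicity. Their width is of order $((\ln k)/k)^{1/3}$ for Lipschitz functions and regular designs.

### 5.2 Methods that do not assume monotonicity

The bands of Yang and Barber [16] cover the isotonic projection of the vector of true probabilities at the observed scores, even when that vector is not increasing (see also [6, Section 3]). They are simultaneous and rest on a union bound over all windows, so their width contains a logarithm of $k$. We are not aware of earlier intervals for the population target that are optimal up to a constant for every distribution.

Rossellini et al. [11] bound the expected calibration error of isotonic regression by $O_p(k^{-1/6}\sqrt{\ln k})$ without assumptions on the distribution. This is a global error measure rather than an interval for an individual prediction. Van der Laan and Alaa [12] and Gavrilopoulos and Ziegel [7] extend Venn–Abers prediction beyond binary labels. As in [15], their finite-sample guarantee is that the output contains a calibrated prediction depending on the data. Theorem 3 is about covering the fixed number $f(s)$.

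## 6 Conclusion

The width of an IVAP has a distribution-free meaning. Its square root bounds the error at a random test object in the sense of Chebyshev's inequality. For every distribution, the mean of this square root has the order of the shortest expected length of an object-conditionally valid confidence interval at a fixed level. Weighting the test observation produces intervals that attain this length.

Our constants are too large for small calibration sets, and finding the best ones in Theorems 1 and 3 is an open problem. The results apply to each fold of a cross-Venn–Abers predictor, but not to its merged output, since the folds have different scoring functions and hence different targets.
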